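# Short Convergence Proof for the Potra–Shi Line Search Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the global convergence theorem for the line search of Potra and Shi. The three phases of the search are written as one loop, and the three assertions of the theorem follow from one argument. The objective is assumed to be bounded below and continuously differentiable; the original assumption of a second derivative is not needed. The search terminates, and the slopes along the normalized search directions tend to zero along a subsequence. The whole sequence tends to zero if the gradient is uniformly continuous on the initial level set.

**Key Words.** Descent methods, line search algorithms, global convergence.

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f$ is continuously differentiable and bounded below. Write $g=\nabla f$ and $g_k=g(x_k)$. The norm is Euclidean, and $v^t$ is the transpose of $v$. We study the following iteration.

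**Algorithm A1.** Choose $x_1\in R^n$, and repeat the steps below for $k=1,2,\ldots$

- Step 1. Stop if $g_k=0$. Otherwise, choose $s_k$ with $g_k^ts_k<0$.
- Step 2. Find $\alpha_k>0$ by a line search, and put $x_{k+1}=x_k+\alpha_ks_k$.

The classical rules for Step 2 are those of Armijo, Goldstein, and Wolfe (Refs. 1–3). Potra and Shi (Ref. 4) designed a search that uses at most one extra gradient and may stop when a second divided difference indicates that its enclosing interval is small. Their main convergence result, Theorem 3.1 of Ref. 4, has three parts. These treat a uniformly continuous gradient, a Lipschitz continuous gradient, and a general twice continuously differentiable objective.

Their proof is the only one known to us for this algorithm. It uses a lemma of invariants, whose proof is omitted, and two termination lemmas. It then sorts the six exits of the search into three cases to bound the steplength from below. Finally, it gives a separate argument for each part of the theorem. The last two arguments rest on Lipschitz estimates of the steplength, and in the third the Lipschitz constant comes from the Hessian.

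Short analyses exist for related searches. Christianson (Ref. 5) gives one based on the older observation that the two Goldstein or Wolfe conditions need not hold at the same point. The same principle is at work here. Neumaier and Kimiaei (Ref. 6) analyze another search without extra gradients, assuming a Lipschitz continuous gradient.

Our proof makes two simplifications. First, we view the search as a single sequence of nested intervals. The first interval with positive finite endpoints has a bounded endpoint ratio, and all later intervals inherit the bound. This replaces the case analysis, and the same description gives termination without second derivatives. Second, we replace the three convergence arguments by one. If the slopes do not become small, there are pairs of points whose distance tends to zero while their gradients stay apart. No Lipschitz estimate of the steplength is used.

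Several ingredients are borrowed, although everything needed is proved below. The comparison step $T$ is classical (Ref. 7). The inequality $T\le M\alpha$, the comparison of gradients at $0$ and $T$, and the use of a path of finite length all occur in Ref. 4. Summing the decreases is the standard device of Zoutendijk and Wolfe. A single loop starting from $[0,\infty)$ is used for the Wolfe rules by Lewis and Overton (Ref. 8). Our normalization is that of the Goldstein quotient (Refs. 2, 6).

Section 2 and Theorem 3.1 contain the entire proof. The rest of Section 3 gives two by-products, corresponding to Theorems 3.2 and 3.4 of Ref. 4.

## 2. Algorithm and Its Invariants

Fix parameters

$$0<\rho<1/2,\qquad \rho<\sigma<1,\qquad J>1,\qquad 0<\tau_1<\tau_2\le 1/2,\qquad \tau_3>1,$$

and put $M=\max\{J,1/\tau_1\}$. These ranges include those of Ref. 4, where $2\le J\le 9$ and $\tau_3>2$. At iteration $k$, define

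$$h(u)=\frac{f(x_k+us_k)-f(x_k)}{g_k^ts_k},\qquad h[u,v]=\frac{h(v)-h(u)}{v-u}.$$

Then $h$ is continuously differentiable and bounded above, with $h(0)=0$ and $h'(0)=1$.

**Algorithm A2.** Start with $a=0$ and $b=\infty$, and repeat the following pass.

- Step 1. If $b=\infty$, take $c=1$ on the first pass and $c=Ja$ afterward. If $b<\infty$, take any $c\in[a+\tau_1(b-a),\,a+\tau_2(b-a)]$.
- Step 2. If $\rho\le h[a,c]\le\sigma$, *accept* $c$ and return it. On the first pass, if $\sigma\le1/2$, use $h'(1)\le\sigma$ in place of the second inequality.
- Step 3. Call the pass *flat* if $b<\infty$ and
$$\tau_3\,\bigl|h[c,b]-h[a,c]\bigr|\le\sigma-\rho. \tag{2}$$
- Step 4. If $h[a,c]<\rho$, *reject* $c$ and set $b=c$. Otherwise, set $a=c$.
- Step 5. If the pass was flat and $a>0$, return $a$.

This is Algorithm A2 of Ref. 4, with each test divided by the negative number $g_k^ts_k$. Their Step 1 is the first pass, their Step 2 consists of the other passes with $b=\infty$, and their Step 3 consists of the passes with $b<\infty$. Their exits 1c, 1d, 2b, 3b are our Step 2. Their second-difference test is (2), and their exits 3d, 3e are our Step 5. The trial points and the output are unchanged.

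Since $h$ is bounded above, $h'$ cannot stay above $\sigma$ on $[0,\infty)$. Thus, there is a $T>0$ with

$$h'>\sigma\ \text{ on }[0,T),\qquad h'(T)=\sigma. \tag{3}$$

**Lemma 2.1.** The following statements hold throughout Algorithm A2.

(i) $h(u)\ge\rho u$ if $u=a$ or $u$ is an accepted point.

(ii) $u\ge T$ if $u=b$ or $u$ is an accepted point.

(iii) $b\le Ma$ whenever $0<a<b<\infty$.

**Proof.** (i) Such a point is reached from $0$ along consecutive chords of slope at least $\rho$.

(ii) By (3), a trial point $c<T$ has $h[a,c]>\sigma$ and $h'(c)>\sigma$. It is therefore neither accepted nor rejected.

(iii) When $0<a<b<\infty$ first holds, either $b=\infty$ has just been replaced by $Ja$, or $a=0$ has just been replaced by $c\ge\tau_1b$. Hence $b/a\le M$, and later updates only decrease this ratio. □

**Lemma 2.2.** Algorithm A2 terminates, and its output $\alpha$ satisfies

$$h(\alpha)\ge\rho\alpha,\qquad T\le M\alpha. \tag{4}$$

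**Proof.** An output is either an accepted point or an endpoint $a$ with $0<a<b<\infty$, so Lemma 2.1 gives (4).

Suppose that the loop never ends. By Lemma 2.1(i), $a$ is bounded, so it cannot run through all of $1,J,J^2,\ldots$ Thus $b$ becomes finite. Each later pass multiplies $b-a$ by at most $\max\{\tau_2,1-\tau_1\}<1$, so $a,c,b$ tend to a common limit $u_*\ge T>0$. By the mean-value theorem, both slopes in (2) tend to $h'(u_*)$. Eventually a pass is flat with $a>0$, and Step 5 ends the loop, a contradiction. □

## 3. Convergence Theorem and Further Properties

From now on, $\alpha_k$ is given by Algorithm A2. As in Ref. 4, we consider infinite runs, so that $g_k\ne0$ for all $k$. Put

$$D=\{x: f(x)\le f(x_1)\},\qquad p_k=-g_k^ts_k/\|s_k\|,\qquad \cos\theta_k=p_k/\|g_k\|.$$

Statements (i)–(iii) below are the three parts of Theorem 3.1 of Ref. 4.

**Theorem 3.1.** Let $f$ be continuously differentiable and bounded below. Then $\liminf p_k=0$. If $g$ is uniformly continuous on $D$, then $p_k\to0$. In particular:

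(i) if $g$ is uniformly continuous on $D$ and $\inf_k\cos\theta_k>0$, then $g_k\to0$;

(ii) if $g$ is Lipschitz continuous on $D$, then $g_k^ts_k/\|s_k\|\to0$;

(iii) if $\inf_k\cos\theta_k>0$, then $\liminf\|g_k\|=0$.

**Proof.** Let $y_k=x_k+T_ks_k$, where $T_k$ is given by (3) at iteration $k$. The inequalities (4) say that

$$\rho\,p_k\|x_{k+1}-x_k\|\le f(x_k)-f(x_{k+1}),\qquad \|y_k-x_k\|\le M\|x_{k+1}-x_k\|. \tag{5}$$

Thus $x_k\in D$. By (3), we have $h(T_k)>0$, so $y_k\in D$ as well. Also by (3),

$$\|g(y_k)-g(x_k)\|\ge (g(y_k)-g_k)^ts_k/\|s_k\|=(1-\sigma)p_k. \tag{6}$$

Suppose that $p_k\ge\eta>0$ for all $k$ in an infinite set $K$. Since $f$ is bounded below, (5) gives

$$\sum_{k\in K}\|x_{k+1}-x_k\|<\infty.$$

Hence, along $K$,

$$\|y_k-x_k\|\to0,\qquad \|g(y_k)-g(x_k)\|\ge(1-\sigma)\eta.$$

This is impossible if $g$ is uniformly continuous on $D$, so in that case $p_k\to0$. It is also impossible if $K$ contains all large $k$, because then $x_k$ converges, $y_k$ has the same limit, and $g$ is continuous there. So $\liminf p_k=0$ in every case.

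Statements (i) and (iii) follow from $\|g_k\|=p_k/\cos\theta_k$. Statement (ii) follows because a Lipschitz map is uniformly continuous. □

This completes the proof of the main theorem. The test (2) was used only for termination, so the theorem remains true if the search is cut short and returns $a$ at any time when $0<a<b<\infty$.

The test does enter the next result, which says that the Wolfe curvature condition eventually holds. Theorem 3.2 of Ref. 4 proves this for a locally Lipschitz Hessian and $\tau_3>2$. A continuous Hessian and $\tau_3>1$ suffice.

**Theorem 3.2.** Suppose that $x_k\to x_*$, that $f$ is twice continuously differentiable near $x_*$, and that its Hessian $G$ is positive definite at $x_*$. Then, for all large $k$,

$$g_{k+1}^ts_k\ge\sigma g_k^ts_k.$$

**Proof.** We must show that $h'(\alpha_k)\le\sigma$. Since $\tau_3>1$, there is a ball around $x_*$ such that

$$0<z^tG(x)z\le\tau_3\,z^tG(y)z$$

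for all $x,y$ in the ball and all $z\ne0$. For large $k$, the segment from $x_k$ to $x_k+M(x_{k+1}-x_k)$ lies in this ball. Then

$$0<-h''(\xi)\le-\tau_3h''(\zeta),\qquad \xi,\zeta\in[0,M\alpha_k]. \tag{7}$$

If $\alpha_k$ is accepted in Step 2, then either $h'(\alpha_k)\le\sigma$ was tested, or concavity gives $h'(\alpha_k)\le h[a,\alpha_k]\le\sigma$.

Otherwise, let $a,c,b$ be the points in the final test (2), so that $\alpha_k\in\{a,c\}$. The algorithm holds the interval $[\alpha_k,b]$ just before or just after the final update. Hence $b\le M\alpha_k$ by Lemma 2.1(iii).

Moreover, $h[a,b]<\rho$ whenever $b$ is finite. Indeed, this holds after each rejection. It is preserved when $a$ moves to $c$, because $h[a,b]$ is a weighted mean of $h[a,c]\ge\rho$ and $h[c,b]$.

By Taylor's theorem and the mean-value theorem for second divided differences, there are $\xi,\zeta\in(a,b)$ with

$$h'(a)=h[a,b]-\tfrac12(b-a)h''(\xi),\qquad h[c,b]-h[a,c]=\tfrac12(b-a)h''(\zeta).$$

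Concavity, (7), and (2) now yield

$$h'(\alpha_k)\le h'(a)<\rho+\tau_3\bigl|h[c,b]-h[a,c]\bigr|\le\sigma.\qquad\square$$

Sufficient decrease in the sense of forcing functions also follows from (5) and (6), by means of the reverse modulus of continuity (Ref. 7).

**Theorem 3.3.** If $g$ is uniformly continuous on $D$, there is a nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that

$$f(x_k)-f(x_{k+1})\ge\Phi(p_k),\qquad\text{for all }k.$$

**Proof.** Define

$$\delta(r)=\inf\bigl(\{1\}\cup\{\|y-x\|: x,y\in D,\ \|g(y)-g(x)\|\ge r\}\bigr).$$

This function is nondecreasing, and uniform continuity makes it positive for $r>0$. By (6), $\|y_k-x_k\|\ge\delta((1-\sigma)p_k)$. By (5), we may take $\Phi(p)=(\rho/M)\,p\,\delta((1-\sigma)p)$. □

Uniform continuity is not stated in Theorem 3.4 of Ref. 4, but it cannot simply be omitted from Theorem 3.3 or Theorem 3.1(i). To see this, take $n=1$ and $\sigma>1/2$. Let $s_k=2^{-k}$ for odd $k$ and $s_k=1$ for even $k$, and put $x_1=0$ and $x_{k+1}=x_k+s_k$. Since $x_k$ increases to infinity, there is a smooth positive $f$ with

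$$f(x_k)=2^{-k},\qquad f'(x_k)=-2^{-k}/s_k.$$

At every iteration $h(1)=1/2$, so the unit step is accepted. The decreases tend to zero and $\cos\theta_k=1$, yet $p_k=|g_k|=1$ for every odd $k$.
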